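# Policy learning "without" a horizon: Voting and pessimism under single-policy trajectory overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies offline learning of sequential decision rules with no model for the rewards or the dynamics. The learner is given a countable class of deterministic policies with Natarajan dimension $d$ and $K$ actions. It sees $T$ episodes, possibly collected adaptively, each with the probability of its realized action sequence.

Suppose the rewarded trajectories of the optimal policy have propensity at least $C_*$. We construct a learner whose suboptimality is, with probability $1-\delta$, at most a universal constant times
$$\sqrt{\frac{d\log K\,\log(2/C_*)+\log(1/\delta)}{C_*T}}.$$
The bound holds for every horizon $H$, including $H=\infty$, and has no $\log T$ factor. For two actions, $C_*\le 1/2$ and $H\ge\max\{3,\log_2(1/C_*)\}$, it is minimax optimal up to constants.

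Pessimism over the policy class cannot attain this rate. In the same regime, the best learner that returns a member of the class pays an additional $d\log H$ in the numerator. Our learner instead builds votes that imitate parts of the log, and selects one with a chained empirical Bernstein's inequality. We also give a horizon-free bound that assumes no overlap, and optimal agnostic rates for binary imitation learning and adversarially robust classification. The results are statistical: the learner is not computationally efficient.

## 1 Introduction

Policy learning uses past data to choose a decision rule for a population. Often the rule is applied many times to the same individual. A patient is monitored for months, a controller acts until a task ends, and a reasoning system writes a long derivation before its answer is checked.

For one-step decisions, Jin, Ren, Yang and Wang (2022) showed that the behavior policy need not explore every action. They maximize lower confidence bounds (LCBs) over a class $\Pi$. The resulting guarantee involves only the Natarajan dimension of $\Pi$ and the overlap of the optimal policy. In presenting that work, they name sequential settings as an open direction.

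The horizon enters the sequential problem in two ways. The first is through overlap: the propensity of a trajectory is a product over steps, and can be exponentially small. It need not be small, however. It stays moderate when randomization is rare, or when each episode is assigned to one of a few experts.

The second is through complexity. Even when overlap is perfect, a simple rule applied $H$ times can fit the logged episodes in many ways, and uniform concentration over $\Pi$ deteriorates. We ask whether this second cost is real:

*Do the Natarajan dimension and the overlap of the optimal policy suffice for policy learning, whatever the horizon?*

### 1.1 Pessimism over votes

For finite action sets the answer is yes, provided the learner may leave $\Pi$. Our learner uses half of the log to build plurality votes of policies in $\Pi$. It uses the other half to choose among them pessimistically. It needs neither the overlap level nor the propensities of actions that were not taken.

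| Learner | Horizon | Output in $\Pi$ | Complexity term |
|---|---|---|---|
| Jin et al. (2022), batched data | $1$ | yes | $O(d\log T)$ |
| Best learner with output in $\Pi$ (Theorem 5) | $H$ | yes | $\Theta(d\log(H/C_*))$ |
| **This work** (Theorems 3 and 5) | $H\le\infty$ | no | $\Theta(d\log(1/C_*))$ |

*Table 1. Suboptimality is $\min\{1,\sqrt{\text{complexity}/(C_*T)}\}$, for two actions and fixed confidence. The last two rows allow adaptive data, and take $C_*\le1/2$ and $H\ge\max\{3,\log_2(1/C_*)\}$.*

### 1.2 Preview of contributions

All results are for the model of Section 2.

(i) With no overlap assumption, we bound the suboptimality by the realized propensities of the optimal policy (Theorem 2). Up to logarithms of $T$ and $K$, this extends the guarantee of Jin et al. to every horizon.

(ii) When the rewarded trajectories of the optimal policy have propensity at least $C_*$, the same learner has no $\log T$ factor (Theorem 3).

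(iii) For two actions, in the regime of Table 1, we determine the minimax rates both with and without the constraint $\hat\pi\in\Pi$ (Theorem 5). At infinite horizon, one class of dimension one defeats every constrained learner.

(iv) We obtain the optimal agnostic excess risk $\sqrt{(d+\log(1/\delta))/T}$ for binary imitation learning, and for binary robust classification with countable perturbation sets (Corollary 4).

## 2 Background

Let $\mathcal X$ be a state space, $\mathcal A$ a set of $K\ge2$ actions, and $H\in\mathbb N\cup\{\infty\}$. We assume that all maps below are measurable. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Throughout, $\delta\in(0,0.1]$.

### 2.1 Data collecting process

An *individual* $\omega\sim P$ lists all potential outcomes of one episode. It specifies the first state. After each finite sequence of actions, it specifies the next state or ends the episode. Episodes have at most $H$ steps.

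A *path* of $\omega$ is a complete state–action sequence $z=(x_1,a_1,x_2,a_2,\dots)$. Each path has a reward $Y(\omega,z)\in[0,1]$. There is no Markov assumption, and a state may contain the whole history.

The individuals $\omega_1,\dots,\omega_T$ are i.i.d. and are treated one after another. Let $\mathcal H_t$ denote the data before episode $t$.

**Assumption 1.** Given $\omega_1,\dots,\omega_T$ and $\mathcal H_t$, the path $Z_t$ is drawn from a distribution on the paths of $\omega_t$ that depends only on $(\omega_t,\mathcal H_t)$. The learner observes $Z_t$, its reward $Y_t$, and the probability $p_t$ that this distribution assigns to $Z_t$.

Under sequential randomization, $p_t$ is the product of the logged one-step propensities. The assumption covers both batched and adaptively collected data. We take $T=2n\ge2$, discarding one episode if necessary.

### 2.2 Policy learning and the performance metric

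A policy $f:\mathcal X\to\mathcal A$ *follows* $z$ if $f(x_h)=a_h$ at every step. It follows exactly one path $z^f(\omega)$ of each individual. Write $Y^f(\omega)$ for the reward of that path, and $Q(f)=\mathbb E[Y^f(\omega)]$ for the policy value.

We are given a countable class $\Pi$, listed in a fixed order. If $\pi^*$ is optimal in $\Pi$, the suboptimality of $\hat\pi$ is $\mathcal L(\hat\pi)=Q(\pi^*)-Q(\hat\pi)$. A learner is *proper* if it always returns a member of $\Pi$.

Let $e_t(f)$ be the conditional probability, as in Assumption 1, that $Z_t=z^f(\omega_t)$. When $f$ follows $Z_t$, we have $p_t=e_t(f)$.

**Definition (overlap).** A policy $\pi$ *has overlap* $C_*\in(0,1]$ if, almost surely and for all $t$, $e_t(\pi)\ge C_*$ whenever $Y^\pi(\omega_t)>0$.

Nothing is required of other policies, or of episodes in which $\pi$ earns no reward.

### 2.3 Policy class complexity

A set of states is shattered if one can choose two distinct actions at each state so that $\Pi$ realizes every combination of these choices. The Natarajan dimension is the largest size of such a set. We assume it is at most a known $d\ge1$. It refers to single decisions, so it does not involve $H$.

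We use Sauer's lemma and two other standard facts.

* **(F1)** For any $\pi\in\Pi$, the sets $\{x:g(x)\ne\pi(x)\}$, $g\in\Pi$, have VC dimension at most $Cd\log K$ (Ben-David et al., 1995).
* **(F2)** Let a countable family of sets have growth function $\mathcal S$, and draw $N\ge8/\alpha$ i.i.d. points. The probability that some set of mass above $\alpha$ contains no point is at most $2\mathcal S(2N)2^{-\alpha N/2}$ (Blumer et al., 1989).

### 2.4 Related work

*Policy learning and pessimism.* Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhan et al. (2021) study one-step problems under uniform overlap. Jin et al. (2022) remove that condition, building on variance regularization (Maurer and Pontil, 2009; Swaminathan and Joachims, 2015). Gabbianelli et al. (2024) and Sakhi et al. (2024) obtain one-sided bounds by shrinking the weights of nonnegative rewards, as we do. Xiao et al. (2021) and Di et al. (2027) study minimax optimality in offline bandits. All of these concern a single decision.

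*Sequential policy search.* Kearns et al. (1999), Zhao et al. (2015) and Nie et al. (2021) optimize an estimated value over the class. Theorem 5 limits all proper methods. Weakening trajectory overlap to other notions of coverage can make evaluation exponentially hard (Jia et al., 2024; Jajoo, 2026).

*Imitation and robust learning.* Foster et al. (2024) give horizon-free imitation bounds for finite classes. For VC classes, Joshi et al. (2025) learn from chains of thought with a $\log H$ factor. Montasser et al. (2019) show that proper robust learning can fail, and our lower bound for proper learners adapts their idea. Their improper learner pays for the dual VC dimension, which can be exponential in $d$.

We cite two 2026 preprints from memory, and no proof relies on them. Hanneke, Mehalel and Moran remove the dependence on length from realizable chain-of-thought learning. Montasser uses bagging (Breiman, 1996) to make robust learning linear in $d$. The idea of Lemma 6 should be credited to the latter. The usual reduction from agnostic to realizable learning (David et al., 2016) loses logarithmic factors, which Theorem 3 avoids.

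*Other tools.* Lemma 7 is the minimax argument used in boosting and sample compression (Freund, 1995; Moran and Yehudayoff, 2016). Lemma 8 is a compression bound in the manner of Littlestone and Warmuth (1986). Generating candidates with a realizable learner follows Hopkins et al. (2022). Chaining with empirical variances appears in Audibert and Bousquet (2007). The step that removes the logarithms is the stopping argument in Proposition 9, which chains approximations that are only one-sided.

## 3 Pessimistic policy learning over votes

### 3.1 What makes long horizons difficult?

Let $\pi_j$ intervene in state $j$ and nowhere else. This class has dimension one. Suppose each episode visits a random half of $H$ states, any intervention is fatal, and one unknown state is never visited.

When $T\ll\log H$, many other states also happen never to be visited in the log. Their policies look perfect and have value $1/2$. No penalty can separate them from the optimal policy. Yet a vote of any three of them never intervenes, and has value one.

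### 3.2 The candidate policies

Let $k=\lceil C_0d\log K\rceil$ and $m=2k$, where $C_0\ge2$ is the universal constant fixed in Lemma 6. For a collection $S$ of paths, let $\Phi(S)$ be the first policy in $\Pi$ that follows all of them. If there is none, let it be the first policy in $\Pi$. Votes are taken state by state, with a fixed rule for ties.

* The *bag* of a multiset $\{z_1,\dots,z_m\}$ is the plurality vote of $\Phi(z_{i_1},\dots,z_{i_k})$ over all $(i_1,\dots,i_k)\in[m]^k$.
* An *$r$-vote* is the plurality vote of $r$ bags.

A bag has many voters, but $m$ paths describe it. For $i\ge1$, the number of ways to choose $r$ multisets of size $m$ from at most $m2^i$ indices is at most
$$\binom{m2^i+m}{m}^r\le\{e(1+2^i)\}^{mr}\le e^{3mri}-1. \tag{1}$$

Let $\mathcal V_{r,i}$ be the set of $r$-votes built from the first $\min\{n,m2^i\}$ logged paths. The candidate set and its code lengths are
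$$\mathcal V=\bigcup_{1\le r,i\le T}\mathcal V_{r,i},\qquad \ell(f)=\min\{5mri:f\in\mathcal V_{r,i}\}.$$
By (1), $\sum_{f\in\mathcal V}e^{-\ell(f)}\le1$. We also use a symbol $\varnothing$ that follows no path, with $\ell(\varnothing)=0$.

### 3.3 Construction of the LCBs

For an integer $q\ge1$, put $\eta=2^{-q}$ and
$$\Gamma_t(f)=\frac{\mathbb 1\{f\text{ follows }Z_t\}\,Y_t}{\max\{p_t,\eta\}},\qquad
\hat Q_q(f)=\frac1n\sum_{t>n}\Gamma_t(f),\qquad
\hat V_q(f,g)=\frac1n\sum_{t>n}\{\Gamma_t(f)-\Gamma_t(g)\}^2.$$
Let $u=\log(32/\delta)$, and let $\lambda_s=2^s\sqrt{m/n}$ for $s\in\mathbb Z$. The penalty for moving from $g$ to $f$ is
$$R_q(f,g)=\inf_{s:\,\lambda_s\le\eta/2}\left\{\lambda_s\hat V_q(f,g)+\frac{\ell(f)+\ell(g)+q+|s|+u}{n\lambda_s}\right\}. \tag{2}$$
For a chain of candidates $f_1,\dots,f_J$, with $f_0=\varnothing$, define
$$\mathrm{LCB}_q(f_1,\dots,f_J)=\hat Q_q(f_J)-\sum_{j=1}^JR_q(f_j,f_{j-1}).$$

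**The learner** maximizes this quantity over $q,J\le T$ and all chains. It returns the last policy $\hat\pi$ of a maximizing chain.

**Theorem 1 (chained empirical Bernstein's inequality).** *Suppose Assumption 1 holds. Let $\mathcal V$ be any finite set of policies with lengths $\ell\ge0$, both determined by the first $n$ episodes, such that $\sum_{f\in\mathcal V}e^{-\ell(f)}\le1$. With probability at least $1-\delta/4$, simultaneously for all $q$ and all chains,*
$$\mathrm{LCB}_q(f_1,\dots,f_J)\le Q(f_J).$$

On this event, $Q(\hat\pi)$ is at least the LCB of every admissible chain. It therefore suffices to exhibit one good chain.

## 4 Horizon-free upper bounds

Both theorems hold for any fixed comparator in $\Pi$, and in particular for $\pi^*$.

**Theorem 2 (no overlap assumption).** *Suppose Assumption 1 holds. Fix $\pi\in\Pi$ and let $\Lambda_T=d\log K\log^2T+\log(1/\delta)$. For every $H\le\infty$, with probability at least $1-\delta$,*
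$$Q(\pi)-Q(\hat\pi)\le C\inf_{0<\eta\le1}\left\{\frac{\Lambda_T}{\eta T}+\frac1T\sum_{t=1}^T\mathbb 1\{Y^\pi(\omega_t)>0\}\min\Big(1,\frac{\eta}{e_t(\pi)}\Big)\right\}.$$

Taking $\eta^2=\Lambda_T/\sum_te_t(\pi)^{-1}$ gives
$$Q(\pi)-Q(\hat\pi)\le C\sqrt{\Lambda_T}\cdot\frac1T\Big(\sum_{t=1}^T\frac1{e_t(\pi)}\Big)^{1/2}.$$
If this $\eta$ is not in $(0,1]$, the display is trivial. For $H=1$, its last factor is the quantity $V_{\rm p}(\pi)$ of Jin et al. Theorem 2 itself remains informative when some $e_t(\pi)$ are zero.

**Theorem 3 (main result).** *Suppose Assumption 1 holds and $\pi\in\Pi$ has overlap $C_*$. For every $H\le\infty$, with probability at least $1-\delta$,*
$$Q(\pi)-Q(\hat\pi)\le C\sqrt{\frac{d\log K\,\log(2/C_*)+\log(1/\delta)}{C_*T}}.$$

The case $C_*=1$ is already of interest, because overlap is required only on rewarded paths.

**Corollary 4.** *In each setting below, $T$ i.i.d. examples give, with probability at least $1-\delta$,*
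$$\mathrm{risk}(\hat\pi)\le\inf_{\pi\in\Pi}\mathrm{risk}(\pi)+C\sqrt{\frac{d\log K+\log(1/\delta)}{T}}.$$

*(a) Agnostic imitation. The examples are the paths $z^E(\omega)$ of an arbitrary expert. The risk of $f$ is the probability that $f$ does not follow $z^E(\omega)$.*

*(b) Agnostic robust classification. The examples are pairs $(x,y)$, and each $x$ has a known, nonempty, countable perturbation set $\mathcal U(x)$. The risk of $f$ is $\mathbb P(\exists x'\in\mathcal U(x):f(x')\ne y)$.*

*Proof.* For (a), take $Y(\omega,z)=\mathbb 1\{z=z^E(\omega)\}$ and $p_t=1$. Then $Q=1-\mathrm{risk}$, and every policy has overlap $1$. Apply Theorem 3 to a policy within $T^{-1/2}$ of the infimum. For (b), let the episode run through $\mathcal U(x)$ while the expert always plays $y$, and apply (a). ∎

For $K=2$ this rate cannot be improved, since both settings contain ordinary agnostic classification.

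## 5 Minimax rates and the cost of staying in the class

Let $K=2$. For a class $\Pi$, consider all problems that have horizon at most $H$, satisfy Assumption 1, and have an optimal policy with overlap $C_*$. Take the infimum of the $\varepsilon$ for which some learner ensures $\mathbb P(\mathcal L(\hat\pi)>\varepsilon)\le\delta$ on all these problems. Let $\mathfrak M$ be the supremum of this value over countable classes of dimension at most $d$. Define $\mathfrak M_{\rm proper}$ in the same way, with proper learners only. Learners may be randomized.

**Theorem 5.** *Let $C_*\le1/2$ and $\max\{3,\log_2(1/C_*)\}\le H\le\infty$. Up to universal constants,*
$$\mathfrak M\asymp1\wedge\sqrt{\frac{d\log(1/C_*)+\log(1/\delta)}{C_*T}},\qquad
\mathfrak M_{\rm proper}\asymp1\wedge\sqrt{\frac{d\log(H/C_*)+\log(1/\delta)}{C_*T}}.$$
*The lower bounds hold even for batched data with a fully known behavior policy.*

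*For $H=\infty$, there is a single class of dimension one with the following property. For every $T$ and every proper learner, some problem in which $e_t(\pi^*)\ge C_*$ always holds has $\mathbb P(\mathcal L(\hat\pi)>1/16)\ge1/7$.*

Every rule that maximizes an LCB over $\Pi$ is proper. Hence no choice of estimator or penalty makes pessimism over $\Pi$ horizon-free.

## 6 Proofs

We use three elementary martingale bounds. Let $W_t\ge0$ be bounded and adapted, let $\mathbb E_t$ denote expectation given the past, and fix $\alpha,L>0$. Each of the following holds with probability at least $1-e^{-L}$:
$$\textstyle\sum W_t\ge\sum\big(\mathbb E_tW_t-\frac\alpha2\mathbb E_tW_t^2\big)-L/\alpha, \tag{3}$$
$$\textstyle\sum\mathbb E_tW_t\le2\sum W_t+2L\quad\text{if }W_t\le1, \tag{4}$$
$$\textstyle\sum W_t\le2\sum\mathbb E_tW_t+L\quad\text{if }W_t\le1. \tag{5}$$
Bounds (3) and (5) follow from Markov's inequality for exponential supermartingales. They use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $e^x\le1+2x$ on $[0,1]$. Bound (4) is (3) with $\alpha=1$.

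### 6.1 Proof of Theorem 1

Condition on the first $n$ episodes. Fix $f,g,q$ and $\lambda=\lambda_s\le\eta/2$, and put $\Delta_t=\Gamma_t(f)-\Gamma_t(g)$. Then $|\lambda\Delta_t|\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb E_t\exp(\lambda\Delta_t-\lambda^2\Delta_t^2)\le\exp(\lambda\mathbb E_t\Delta_t).$$
So, with probability at least $1-e^{-L}$,
$$\sum_{t>n}\Delta_t-\lambda\sum_{t>n}\Delta_t^2-L/\lambda\le\sum_{t>n}\mathbb E_t\Delta_t.$$
Take $L=\ell(f)+\ell(g)+q+|s|+u$. The failure probabilities sum to at most $4\cdot0.6\cdot2.2\cdot\delta/32<\delta/4$.

Adding these inequalities along a chain gives
$$\mathrm{LCB}_q(f_1,\dots,f_J)\le\frac1n\sum_{t>n}\mathbb E_t\Gamma_t(f_J).$$
Finally, $\mathbb E_t\Gamma_t(f)=\mathbb E_t\big[Y^f(\omega_t)\,e_t(f)/\max\{e_t(f),\eta\}\big]\le Q(f)$. ∎

### 6.2 Three lemmas on votes

**Lemma 6.** *Let $\nu$ be a finitely supported distribution on paths that are all followed by some $\pi\in\Pi$. Then some multiset of $m$ paths from its support has a bag that fails to follow $z\sim\nu$ with probability at most $1/16$.*

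*Proof.* By (F1), (F2) and Sauer's lemma, we can fix $C_0$ so that the following holds. Draw $k$ i.i.d. states from any distribution. Among the $g\in\Pi$ that agree with $\pi$ on them, the largest probability of disagreeing with $\pi$ has expectation at most $1/64$.

Fix paths $z_1,\dots,z_{m+1}$ followed by $\pi$. Call $i$ *bad* if the bag of the other $m$ paths does not follow $z_i$. For bad $i$, let $x_i$ be a state of $z_i$ where that bag differs from $\pi$. For other $i$, let $x_i$ be any state of $z_i$.

Draw $I$ uniformly from $[m+1]^k$, and let $g=\Phi(z_{I_1},\dots,z_{I_k})$. Then $g$ agrees with $\pi$ on $x_{I_1},\dots,x_{I_k}$. These are i.i.d. draws from the empirical distribution of the $x_i$. Hence
$$\frac1{m+1}\sum_i\mathbb P\big(g(x_i)\ne\pi(x_i)\big)\le\frac1{64}.$$

Let $i$ be bad. The tuple $I$ avoids $i$ with probability at least $1-k/(m+1)\ge1/2$. Given this, $g$ is a uniformly chosen voter of the bag that omits $z_i$. The action $\pi(x_i)$ did not win that vote, so it received at most half of the votes. Thus $\mathbb P(g(x_i)\ne\pi(x_i))\ge1/4$.

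It follows that at most a $1/16$ fraction of the indices are bad. Now draw the $z_i$ i.i.d. from $\nu$. By exchangeability, the index $m+1$ is bad with probability at most $1/16$. Some realization of $z_1,\dots,z_m$ then proves the claim. ∎

The proof uses one state from each path, which is why the horizon disappears.

**Lemma 7.** *If $\pi\in\Pi$ follows $z_1,\dots,z_N$ and $N\ge1$, then some $r$-vote built from these paths follows all but at most $2^{-r}N$ of them.*

*Proof.* By Lemma 6 and the minimax theorem for finite games, there is a random bag that fails on each $z_t$ with probability at most $1/16$. Take the vote of $r$ independent copies. It follows $z_t$ unless at least $r/2$ copies fail on $z_t$. That event has probability at most $2^r16^{-r/2}=2^{-r}$. So the expected number of failures is at most $2^{-r}N$. ∎

In the next lemma, an observation $O$ is either a path or blank. We say that $f$ *misses* $O$ if $O$ is a path that $f$ does not follow.

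**Lemma 8.** *Let $O,O_1,\dots,O_N$ be i.i.d., with $N\ge2mr$, and put $i=\lceil\log_2(N/m)\rceil$. Let $\mathcal W$ consist of $\varnothing$ and all $r$-votes built from the nonblank $O_t$. Then $|\mathcal W|\le e^{3mri}$. With probability at least $1-e^{-L}$, every $f\in\mathcal W$ satisfies*
$$N\,\mathbb P_O(f\text{ misses }O)\le4\big(\#\{t:f\text{ misses }O_t\}+3mri+L\big).$$

*Proof.* Fix the index multisets that describe $f$, and condition on the observations they use. This fixes $f$ and leaves at least $N/2$ independent observations. Apply (4) to these at level $3mri+L$. Then take a union bound using (1). ∎

For the rest of the upper-bound proofs, fix $\pi$ and write $z_t^*=z^\pi(\omega_t)$, $y_t^*=Y^\pi(\omega_t)$ and $e_t^*=e_t(\pi)$. Define
$$\mathrm{err}(f)=\mathbb P_\omega\big(Y^\pi(\omega)>0\text{ and }f\text{ does not follow }z^\pi(\omega)\big).$$

### 6.3 Proof of Theorem 2

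Put $r=\lfloor\log_2n\rfloor+1$. The claim is trivial if $n<2mr$, and values $\eta<1/T$ give a trivial bound. After rounding $\eta$ down, it suffices to treat $\eta=2^{-q}$ with $1\le q\le\log_2(2T)$.

Let $i=\lceil\log_2(n/m)\rceil$ and $L=3mri+u\le C\Lambda_T$. Write
$$b_t=\mathbb 1\{y_t^*>0\}\frac{\eta}{\max\{e_t^*,\eta\}},\qquad B=\sum_{t\le T}b_t.$$

*Step 1: a good candidate.* For $t\le n$, let $O_t=z_t^*$ if $y_t^*>0$, and let it be blank otherwise. Let $M_t(f)$ indicate that $f$ misses $O_t$. By Lemma 8, with probability at least $1-e^{-u}$,
$$n\,\mathrm{err}(f)\le4\sum_{t\le n}M_t(f)+4L\quad\text{for all }f\in\mathcal W.$$
The family $\mathcal W$ depends only on the individuals. Condition on them, and apply (4) to $M_t(f)\mathbb 1\{Z_t=z_t^*\}$. With probability at least $1-e^{-u}$,
$$\sum_{t\le n}M_t(f)e_t^*\le2\sum_{t\le n}M_t(f)\mathbb 1\{Z_t=z_t^*\}+2L\quad\text{for all }f\in\mathcal W.$$

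By Lemma 7, some $f\in\mathcal W\cap\mathcal V_{r,i}$ follows every $Z_t$ with $t\le n$, $Z_t=z_t^*$ and $y_t^*>0$. If there is no such path, take $f=\varnothing$. In either case $\sum M_t(f)e_t^*\le2L$. Splitting the sum according to whether $e_t^*\ge\eta$ gives $\sum M_t(f)\le2L/\eta+B$. Therefore, for all $\eta$,
$$n\,\mathrm{err}(f)\le4B+12L/\eta. \tag{6}$$
If $f=\varnothing$ we are done, since $Q(\pi)\le\mathrm{err}(\varnothing)$.

*Step 2: its LCB.* Choose $\lambda=\lambda_s\in(\eta/4,\eta/2]$, so that $|s|\le C\log T$. For $t>n$, put
$$v_t=y_t^*\mathbb 1\{f\text{ follows }z_t^*\},\qquad W_t=\mathbb 1\{Z_t=z_t^*\}\{\Gamma_t(f)-\lambda\Gamma_t(f)^2\}.$$
Since $\Gamma_t(f)-\lambda\Gamma_t(f)^2\ge0$, we have $n\,\mathrm{LCB}_q(f)\ge\sum_{t>n}W_t-CL/\eta$.

Given all individuals and the past,
$$\mathbb E_tW_t\ge v_t-\tfrac32b_t,\qquad \mathbb E_tW_t^2\le b_t/\eta.$$
So (3), with $\alpha=\eta$ and level $u+q$, gives
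$$\textstyle\sum_{t>n}W_t\ge\sum_{t>n}v_t-2B-(u+q)/\eta.$$

Given only the first $n$ episodes and their individuals, the $v_t$ are i.i.d. with mean $\bar v\ge Q(\pi)-\mathrm{err}(f)$. Apply (3) again with the same parameters, and use $\eta v_t\le b_t$:
$$\textstyle n\bar v\le(1+\eta)\big\{\sum_{t>n}v_t+(u+q)/\eta\big\}\le\sum_{t>n}v_t+B+2(u+q)/\eta.$$

These two applications fail for some $q$ with probability at most $2e^{-u}$. Together with (6), they give
$$\mathrm{LCB}_q(f)\ge Q(\pi)-C(B+L/\eta)/n$$
for all $q$ under consideration. Theorem 1 completes the proof. The total failure probability is at most $\delta/4+4e^{-u}<\delta$. ∎

### 6.4 Proof of Theorem 3

Choose $q\ge1$ with $\eta=2^{-q}\in[C_*/2,C_*]$. For a number $\Lambda\ge mq+u$, define
$$\varepsilon=\sqrt{\frac{\Lambda}{n\eta}},\qquad N_j=\Big\lceil\frac{4^j\Lambda}{\eta}\Big\rceil,\qquad i_j=\Big\lceil\log_2\frac{N_j}m\Big\rceil.$$
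We aim for a bound $C\varepsilon$, so we may assume $\varepsilon\le1/2$. Let $J\ge1$ be the largest index with $N_J\le n$. Since $i_j\le2+2j+q+\log_2(\Lambda/m)$,
$$\varepsilon\le2^{-J}<2\varepsilon,\qquad mi_j\le6j\Lambda. \tag{7}$$
The integers $q$, $J$ and $i_J$ are all at most $T$.

A small value of $\mathrm{err}(f)$ is a one-sided statement. The policy $f$ may also collect reward on many paths that $\pi$ does not follow, so the links of a chain can have large variance. The next proposition handles this by stopping at the first candidate that looks at least as good as $\pi$.

**Proposition 9.** *Let $\pi$ have overlap $C_*$, and let $(\mathcal V,\ell)$ be as in Theorem 1. Condition on the first $n$ episodes, their individuals, and any independent auxiliary randomness. Suppose this determines $f_1,\dots,f_J\in\mathcal V$ such that, for a universal constant $C_1$,*
$$\ell(f_j)\le C_1j^2\Lambda,\qquad \mathrm{err}(f_j)\le C_12^{-j}. \tag{8}$$
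*Then, with conditional probability at least $1-3e^{-u}$, some $j_*\le J$ satisfies*
$$\mathrm{LCB}_q(f_1,\dots,f_{j_*})\ge Q(\pi)-C\varepsilon.$$

*Proof.* Define a random measure on paths by
$$\hat\nu(A)=\frac1n\sum_{t>n}\frac{\mathbb 1\{Z_t\in A\}Y_t}{\max\{p_t,\eta\}}.$$
Let $A^*$ and $A_j$ be the sets of paths followed by $\pi$ and $f_j$, with $A_0$ empty. Then $\hat Q_q(f_j)=\hat\nu(A_j)$ and
$$\hat V_q(f_j,f_{j-1})\le\hat\nu(A_j\triangle A_{j-1})/\eta.$$

For $A\subseteq A^*$, overlap makes the clipping inactive on rewarded paths. Each summand then lies in $[0,1/\eta]$ and has conditional mean $\mathbb E[Y^\pi\mathbb 1\{z^\pi\in A\}]$. Apply (3) with $\alpha=\eta\varepsilon$ at level $u$. Apply (5), after multiplying the summands by $\eta$, at levels $u+j$. With probability at least $1-3e^{-u}$, for all $0\le j\le J$,
$$\hat\nu(A^*)\ge Q(\pi)-2\varepsilon,\qquad
\hat\nu(A^*\setminus A_j)\le2\,\mathrm{err}(f_j)+\frac{u+j}{n\eta}\le C_22^{-j}. \tag{9}$$
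The last inequality uses $n\eta\ge4^j\Lambda$. The rest of the proof is deterministic.

Let $j_*$ be the first $j\ge1$ with $\hat\nu(A_j)\ge\hat\nu(A^*)$, or $J$ if there is none. Put $G=\{\hat\nu(A_{j_*})-\hat\nu(A^*)\}_+$. In both cases, (9) gives
$$\hat\nu(A_{j_*})\ge\hat\nu(A^*)+G-C_22^{-J}. \tag{10}$$
For $0\le j\le j_*$, the choice of $j_*$ turns the one-sided bound into a two-sided one:
$$\hat\nu(A_j\triangle A^*)=2\hat\nu(A^*\setminus A_j)+\hat\nu(A_j)-\hat\nu(A^*)\le2C_22^{-j}+G\,\mathbb 1\{j=j_*\}.$$
By the triangle inequality, for $1\le j\le j_*$,
$$\hat V_q(f_j,f_{j-1})\le\big(6C_22^{-j}+G\,\mathbb 1\{j=j_*\}\big)/\eta.$$

For link $j$, choose $s$ so that $\lambda_s\in(\eta\varepsilon2^{j/2}/4,\ \eta\varepsilon2^{j/2}/2]$. By (7), $\lambda_s\le\eta/2$. Since $\eta\varepsilon\sqrt{n/m}=\sqrt{\eta\Lambda/m}$, we have $|s|\le Cj\Lambda$. The numerator in (2) is thus at most $Cj^2\Lambda$. Using $\Lambda=n\eta\varepsilon^2$,
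$$R_q(f_j,f_{j-1})\le Cj^22^{-j/2}\varepsilon+\tfrac12G\,\mathbb 1\{j=j_*\}.$$

The series $\sum_j j^22^{-j/2}$ converges, and the gain $G$ in (10) covers the extra penalty $G/2$. Combining (7), (9) and (10) proves the claim. ∎

It remains to construct candidates that satisfy (8), with $\Lambda=mq+u$.

*Extracting an i.i.d. sample.* Let $U_t$ be independent uniform variables on $[0,1]$, used only in the analysis. For $t\le n$, set $O_t=Z_t$ if
$$Z_t=z_t^*,\qquad y_t^*>0,\qquad U_t\le\eta/e_t^*.$$
Otherwise let $O_t$ be blank. By overlap, for every set $A$ of paths,
$$\mathbb P(O_t\in A\mid\text{past})=\eta\,\mathbb P_\omega(z^\pi\in A,\ Y^\pi>0).$$
The right side does not depend on the past. So the $O_t$ are i.i.d., even under adaptive logging, and $\mathbb P_O(f\text{ misses }O)=\eta\,\mathrm{err}(f)$.

*The candidate at level $j$.* Fix $j\le J$. By (5), with probability at least $1-e^{-u-j}$, at most $2\eta N_j+u+j\le3\eta N_j$ of $O_1,\dots,O_{N_j}$ are nonblank. Lemma 7 then gives a $j$-vote $f_j$, built from them, that misses at most $3\eta N_j2^{-j}$ of them.

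These paths are among the first $N_j$ logged paths. So $f_j\in\mathcal V_{j,i_j}$, and $\ell(f_j)\le30j^2\Lambda$ by (7).

Since $N_j\ge2mj$, Lemma 8 applies at level $u+j$. With probability at least $1-e^{-u-j}$,
$$\mathrm{err}(f_j)\le12\cdot2^{-j}+\frac{4(18j^2\Lambda+u+j)}{4^j\Lambda}\le C2^{-j}.$$
If all $N_j$ observations are blank, Lemma 8 gives this same bound for $\mathrm{err}(\varnothing)$. In that case take any $f_j\in\mathcal V_{1,1}$, since $\mathrm{err}(f_j)\le\mathrm{err}(\varnothing)$.

Thus (8) holds for all $j\le J$ with probability at least $1-2e^{-u}$. Proposition 9 and Theorem 1 give $Q(\hat\pi)\ge Q(\pi)-C\varepsilon$, except with probability at most $\delta/4+5e^{-u}<\delta$. Finally, $\Lambda\le C\{d\log K\log(2/C_*)+\log(1/\delta)\}$. ∎

### 6.5 Proof of Theorem 5

**Upper bounds.** Theorem 3 bounds $\mathfrak M$. For $\mathfrak M_{\rm proper}$ we may assume $H<\infty$. We run the same selection rule on different candidates.

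For each $1\le i\le T$, consider the states in the first $\min\{n,m2^i\}$ paths. Keep one policy of $\Pi$ for each labeling of these states that $\Pi$ realizes. By Sauer's lemma there are at most $(em2^iH/d)^d$ such policies. Give them length $d\log(em2^iH/d)+i$, using the smallest length for a repeated policy. Then $\sum e^{-\ell}\le1$.

Take $\Lambda=m(q+\log H)+u$ in Section 6.4. Let $f_j$ be the representative of $\pi^*$ at level $i_j$. By (7), $\ell(f_j)\le Cj\Lambda$. It misses none of $O_1,\dots,O_{N_j}$.

The sets $\{O:f\text{ misses }O\}$, $f\in\Pi$, have growth function at most $(2eN_jH/d)^d$ on $2N_j$ observations. By (F2), with probability at least $1-e^{-u-j}$,
$$\eta N_j\,\mathrm{err}(f_j)\le C\{d\log(2eN_jH/d)+u+j\}\le Cj\Lambda.$$
So (8) holds. Proposition 9 and Theorem 1 give the stated rate.

**An identification bound.** Let $\theta$ be uniform on $[M]^d$ with $M\ge2$, and let the data have law $\mathbb P_\theta$. Suppose that for every $i$ and $\theta_{-i}$ there is a law $\mathbb P_0$ such that, for all values of $\theta_i$,
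$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\tfrac18\log M. \tag{11}$$
Let $\hat\theta$ be any estimator. Given $\theta_{-i}$, apply the Donsker–Varadhan inequality to $(\log M)\mathbb 1\{\hat\theta_i=\theta_i\}$. Use the reference law in which $\theta_i$ is uniform and the data are drawn independently from $\mathbb P_0$. This gives
$$\mathbb P(\hat\theta_i=\theta_i)\log M\le\tfrac18\log M+\log(2-1/M)\le\tfrac34\log M.$$
Let $F\in[0,1]$ be the fraction of wrong coordinates, or any conditional expectation of that fraction. Then $\mathbb EF\ge1/4$. So for some $\theta$,
$$\mathbb P_\theta(F>1/8)\ge1/7>\delta. \tag{12}$$

**Lower bound for all learners.** Let $h=\lfloor\log_2(1/C_*)\rfloor$ and $M=2^h$. An episode draws a stratum $i$ uniformly from $[d]$. It then performs an $h$-step binary search over $[M]$. The state is $(i,x)$, where $x$ is the half-integer midpoint of the current interval, and the action selects a half.

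The policy $\pi_\theta(i,x)=\mathbb 1\{\theta_i>x\}$ reaches leaf $\theta_i$. These policies form a class of dimension $d$. The reward is Bernoulli$(1/2+\gamma)$ at leaf $\theta_i$, and Bernoulli$(1/2)$ at other leaves. The behavior policy is uniform, so every path has propensity $1/M\ge C_*$.

Let $\mathbb P_0$ make all rewards in stratum $i$ fair. Then $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le4\gamma^2T/(dM)$. So (11) holds for
$$\gamma=\min\Big\{\tfrac12,\sqrt{dM\log M/(32T)}\Big\}.$$
Let $\hat\theta_i$ be the leaf that $\hat\pi$ reaches in stratum $i$. Then $\mathcal L(\hat\pi)=\gamma F$. Since $M\log M\ge c\log(1/C_*)/C_*$, (12) gives the first term of the lower bound.

For the confidence term, put all mass on stratum $1$ and compare $\theta_1=1$ with $\theta_1=2$. Take
$$\gamma=\min\Big\{\tfrac14,\sqrt{M\log(1/\delta)/(30T)}\Big\}.$$
The divergence between the two laws is at most $10\gamma^2T/M\le\frac13\log(1/\delta)$. The suboptimalities of any policy in the two problems sum to at least $\gamma$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So in one of the two problems,
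$$\mathbb P(\mathcal L(\hat\pi)\ge\gamma/2)\ge\delta^{1/3}/4>\delta.$$
This proves the lower bound on $\mathfrak M$, which also applies to $\mathfrak M_{\rm proper}$.

**Lower bound for proper learners.** First let $H<\infty$, and put $M=H-1$. The states are *start*, *idle*, and the pairs $(i,j)\in[d]\times[M]$. The policy $\pi_\theta$ plays $1$ at the states $(i,\theta_i)$, and $0$ elsewhere. This class has dimension $d$.

At *start*, action $1$ ends the episode. Action $0$ draws a uniform stratum $i$, which we may reveal, and leads to $M$ further steps. Step $j$ independently shows either $(i,j)$ or *idle*. It shows $(i,j)$ with probability $1/2-\gamma$ if $j=\theta_i$, and with probability $1/2$ otherwise. The reward is one if all actions are $0$, and zero otherwise. Hence
$$Q(\pi_{\theta'})=\frac12+\frac\gamma d\,\#\{i:\theta'_i=\theta_i\}.$$

The behavior policy plays $0$ at *start* with probability $C_*$, and always plays $0$ afterwards. Every rewarded path has propensity $C_*$.

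Let $\mathbb P_0$ remove the bias in stratum $i$. Then $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le4\gamma^2C_*T/d$. So (11) holds for
$$\gamma=\min\Big\{\tfrac12,\sqrt{d\log M/(32C_*T)}\Big\}.$$
A proper learner returns some $\pi_{\hat\theta}$, and so $\mathcal L(\hat\pi)=\gamma F$. Now (12) gives the $d\log H$ term.

For $H=\infty$, use the fixed class indexed by $\theta\in\mathbb N^d$. Choose $M$ large enough that $\gamma=1/2$, and draw $\theta$ from $[M]^d$. After the first $M$ steps, let the episode show every $(i,j)$ with $j>M$. Then $\mathcal L(\hat\pi)\ge F/2$, and (12) applies. The state $(i,\theta_i)$ never appears, so $e_t(\pi^*)=C_*$ in every episode. Taking $d=1$ proves the last assertion. ∎

## 7 Discussion

For deterministic policies with finitely many actions, the horizon affects offline learning only through the overlap of the comparator. Pessimism still adapts to unknown overlap, and its variance penalty is what removes the $\log T$ factor. It must, however, be applied to a different set of candidates than the class itself.

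Several questions remain open. Our learner enumerates exponentially many votes, and a vote is less interpretable than one member of $\Pi$. We have not determined the optimal dependence on $K$, or whether the logarithms in Theorem 2 can be removed. Our proofs also do not cover randomized policy classes, or logs in which concurrent episodes influence one another.

## References

Athey and Wager (2021). Policy learning with observational data. *Econometrica*.

Audibert and Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*.

Ben-David, Cesa-Bianchi, Haussler and Long (1995). Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*.

Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.

Breiman (1996). Bagging predictors. *Machine Learning*.

David, Moran and Yehudayoff (2016). Supervised learning through the lens of compression. *NeurIPS*.

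Di, Zhao, Ji and Gu (2027). Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

Foster, Block and Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.

Freund (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.

Gabbianelli, Neu and Papini (2024). Importance-weighted offline learning done right. *ALT*.

Hanneke, Mehalel and Moran (2026). Preprint on the sample complexity of autoregressive reasoning. Cited from memory.

Hopkins, Kane, Lovett and Mahajan (2022). Realizable learning is all you need. *COLT*.

Jajoo (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.

Jin, Ren, Yang and Wang (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

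Joshi, Vardi, Block, Goel, Li, Misiakiewicz and Srebro (2025). A theory of learning with autoregressive chain of thought. *COLT*.

Kearns, Mansour and Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

Kitagawa and Tetenov (2018). Who should be treated? *Econometrica*.

Littlestone and Warmuth (1986). Relating data compression and learnability. Manuscript.

Maurer and Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Montasser (2026). Preprint on robust learning of VC classes by bagging. Cited from memory.

Montasser, Hanneke and Srebro (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.

Moran and Yehudayoff (2016). Sample compression schemes for VC classes. *JACM*.

Nie, Brunskill and Wager (2021). Learning when-to-treat policies. *JASA*.

Sakhi, Aouali, Alquier and Chopin (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.

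Swaminathan and Joachims (2015). Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*.

Xiao et al. (2021). On the optimality of batch policy optimization algorithms. arXiv:2104.02293.

Zhan, Ren, Athey and Zhou (2021). Policy learning with adaptively collected data. arXiv:2105.02344.

Zhao, Zeng, Laber and Kosorok (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *JASA*.
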